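# REDUCTION OF FINITE ZERO-SUM STOCHASTIC GAMES TO ABSORBING GAMES

Claude

*Autonomous unpublished manuscript*

*Introduction.*—Consider a two-person zero-sum stochastic game [1] with $N$ positions and at most $m$ alternatives for each player at each position, where $m\ge2$. The choices $i,j$ at position $k$ bring the first player a payment $a^k_{ij}$ and lead to position $l$ with probability $q^{kl}_{ij}$. We fix the transition law $q$, and allow both the payment vector $a$ and the discount rate $s\in(0,1]$ to vary. Write $\beta=1-s$ and $\|a\|=\max|a^k_{ij}|$, and give the $t$th payment the weight $s\beta^{t-1}$. Apart from the normalizing factor $s$, this is the setting of Shapley's second example. By his theorems, both players have optimal stationary strategies, and the values form the only solution of

$$v^k=\operatorname{val}\Big[s\,a^k_{ij}+\beta\sum_l q^{kl}_{ij}v^l\Big],\qquad k=1,\dots,N. \tag{1}$$

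Play will start at position 1, and we write $v=v(s,a)$ for $v^1$. Clearly $|v|\le\|a\|$.

An *absorbing game* [2] has just one position at which choices are made. The pair $i,j$ pays $b_{ij}$. Then, with probability $p_{ij}$, the play is absorbed and every later step pays $c_{ij}$; otherwise the players choose again. The value is the only solution of

$$z=\operatorname{val}\big[s\,b_{ij}+\beta p_{ij}c_{ij}+\beta(1-p_{ij})z\big]. \tag{2}$$

We shall show that (2) produces every function $v(s,a)$ that (1) does. For each $q$ we construct one finite absorbing game, independent of $s$ and with payments linear in $a$, whose value is exactly $v(s,a)$ for all $s$ and $a$. It needs at most $2^{(Nm)^C}$ alternatives for each player, where $C$ is an absolute constant. In the worst case no construction can use fewer than $m^{N-2}$. When $a$ is fixed, three positions suffice, counting the absorbing ones, and two do not.

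The closest earlier result is that of Attia and Oliu-Barton [3], and it is our starting point. From the determinants in Shapley's reduction to a finite-dimensional game, they obtain a single equation for $v$. It may be read as a game with one position, but it is a different game for each $s$. Its payments and stop probabilities are polynomials in $s$ of degree up to $N$, and the stop probabilities may be as small as $s^N$. In (2) the data do not depend on $s$, and the stop probabilities $s+\beta p_{ij}$ are at least $s$. These are the two differences that we must remove.

Asadi and Chatterjee [4] have shown that every real algebraic number is the undiscounted value of a rational absorbing game. Their theorem matches one number, whereas ours matches the whole function $v(s,a)$. For a single player, the possible functions of $s$ were determined by Lehrer, Solan and Solan [5], whose constructions use unboundedly many positions.

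*Raising the Stop Probabilities.*—Let $I$ and $J$ be the sets of pure stationary strategies, so that $|I|,|J|\le m^N$. For $i\in I$ and $j\in J$, let $T_{ij}$ be the resulting transition matrix, and put

$$d_{ij}=\det(\mathrm{Id}-\beta T_{ij}).$$

Let $e_{ij}$ be the same determinant with its first column replaced by $s$ times the column of payments under $i,j$. Both are polynomials in $s$ of degree at most $N$, and $e_{ij}$ is linear in $a$. By Cramer's rule, $e_{ij}/d_{ij}$ is the discounted payoff. Also $\log d_{ij}=-\sum_{t\ge1}\beta^t\operatorname{tr}(T_{ij}^t)/t$, and the traces lie between $0$ and $N$. Therefore

$$s^N\le d_{ij}\le1,\qquad |e_{ij}|\le d_{ij}\|a\|. \tag{3}$$

Given $s$ and $a$, choose optimal stationary strategies $(x^1,\dots,x^N)$ and $(y^1,\dots,y^N)$, and put $X_i=\prod_kx^k_{i_k}$ and $Y_j=\prod_ky^k_{j_k}$. The main step of [3] is that

$$\sum_iX_i(e_{ij}-vd_{ij})\ge0\ \text{ for all } j,\qquad \sum_j(e_{ij}-vd_{ij})Y_j\le0\ \text{ for all } i. \tag{4}$$

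Indeed, the $k$th row of each determinant involves only the choices at position $k$. By linearity in the rows, $\sum_iX_ie_{ij}\big/\sum_iX_id_{ij}$ is the payoff of $x$ against $j$, which is at least $v$. The other inequality is symmetric. From now on we rescale each $y^k$ to have largest entry 1. Then $\max_jY_j=1$, and (4) still holds.

We shall make the second player disclose the order of magnitude of each $Y_j$. The rows can then be rescaled to suit what he has disclosed.

Put $\kappa=s/2$ and $H=Nm$. Cover $[0,1]$ by the intervals $[\kappa^{h+1},\kappa^h]$, numbered $h=0,\dots,H-1$, together with $[0,\kappa^H]$, numbered $H$. A *box* assigns an interval number $h_j$ to each $j\in J$, with at least one $h_j$ equal to $0$. Write $[\underline w_j,\overline w_j]$ for the interval assigned to $j$. A *corner* $w$ of the box selects one endpoint $w_j$ of each of these intervals. Boxes and corners are thus specified without reference to $s$, and the $w_j$ are polynomials in $s$.

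For a box, a corner $w$ and a row $i$, define

$$\Delta_i=\sum_jd_{ij}\overline w_j,\qquad \delta=\frac{\sum_jd_{ij}w_j}{2\Delta_i},\qquad \eta=\frac{\sum_je_{ij}w_j}{2\Delta_i}.$$

Some $\overline w_j$ equals 1, so $\Delta_i\ge s^N$. Since $2^H\ge2m^N$ and $H\ge N$, we have $m^N\kappa^H\le\Delta_i/2$. Moreover $\kappa\overline w_j-\kappa^{H+1}\le w_j\le\overline w_j$ for every $j$. Hence

$$\Delta_i\ \ge\ \sum_jd_{ij}w_j\ \ge\ \kappa\Delta_i-m^N\kappa^{H+1}\ \ge\ \kappa\Delta_i/2 .$$

With (3), this gives

$$s/8\le\delta\le1/2,\qquad|\eta|\le\delta\|a\| \tag{5}$$

for all boxes, corners and rows, and for all $s$.

In a *box round* the second player first announces a box. Then, simultaneously, the first player chooses $i\in I$ and the second chooses a corner. Each player can guarantee zero in this round if the payoff is $\eta-\delta v$.

The first player answers any box with probabilities proportional to $X_i\Delta_i$. Since $w\ge0$, the first part of (4) makes the expectation nonnegative against every corner.

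The second player takes $h_j$ to be the number of $h\in\{1,\dots,H\}$ with $Y_j\le\kappa^h$. This defines a box containing $Y$. He draws $\tau$ uniformly from $(0,1)$ and selects the upper endpoint for exactly those $j$ for which

$$Y_j>\underline w_j+\tau(\overline w_j-\underline w_j). \tag{6}$$

His corner has mean $Y$, so the second part of (4) makes the expectation nonpositive against every $i$.

*Existence of an Equivalent Absorbing Game.*—One step of the absorbing game will consist of many rounds, with no payment or discounting between them. To keep account of the rounds we use *labels*. A label is an expression

$$E=\rho(s)z+g(s,a),$$

where $g$ is a linear form in $a$, and where $\rho$ and the coefficients of $g$ are rational functions of $s$ without poles in $[0,1]$.

Call a label *elementary* if it has one of the forms

$$\beta z+s\,b(a)\qquad\text{or}\qquad\beta rz+g(s,a),$$

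where $b$ is linear, $r$ is a constant in $(0,1)$, and $g$ is a polynomial of degree at most one in $s$. Elementary labels are entries of the kind appearing in (2). For the first form take $p=c=0$. For the second take $p=1-r$, $b=g(1,a)$ and $c=g(0,a)/p$.

A *round* is a finite game without chance moves whose outcomes carry labels. It *splits* the label $E$ if, for every $s\in(0,1]$ and $a\ne0$, each player can guarantee $E$ in expectation when all labels are evaluated at $z=v(s,a)$. The strategies may depend on $s$ and $a$, but the rules of the round may not. We shall start from the label $z$ and split repeatedly until only elementary labels remain.

In the first round the players choose $i\in I$ and $j\in J$ simultaneously, and the outcome is labeled $z+s(e_{ij}-d_{ij}z)$. By (4), probabilities proportional to $X$ and $Y$ show that this round splits $z$.

Next come $8N+1$ box rounds. Each replaces the current label $E=\rho z+g$ by

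$$E+\rho(\eta-\delta z)=\rho(1-\delta)z+(g+\rho\eta).$$

The coefficients are bounded on $(0,1]$, so these expressions are labels. Since $\rho\ge0$, each box round splits the label before it. By (3) and (5), the inequality $|g|\le(1-\rho)\|a\|$ holds throughout.

At the end of these rounds write $\rho=\beta r$, so that

$$r=\frac{1-sd_{ij}}{1-s}\prod_{t=1}^{8N+1}(1-\delta_t).$$

By (3), the first factor lies between $1$ and $1+s+\dots+s^N\le1+Ns$. Also $(1+Ns)(1-s/8)^{8N}\le1$. Thus every label now has the form $E=\beta r(s)z+g(s,a)$, where

$$2^{-8N-1}\le r(s)\le1-s/8\ \text{ on }[0,1],\qquad g(0,\cdot)=0\ \text{ if }r(0)=1. \tag{7}$$

It remains to remove the dependence of the data on $s$. We do so by giving the first player an incentive to supply the required probabilities himself. The device is modeled on the Big Match [6]. Other constructions of rational functions by matrix games, without the restrictions imposed by (2), are given in [7].

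Suppose that

$$E=\frac{PF+QG}{P+Q},$$

where $F,G$ are labels and $P,Q$ are polynomials in $s$ that are nonnegative, with positive sum, on $[0,1]$. Choose a positive integer $K$ such that $|F-G|\le K(P+Q)\|a\|$ whenever $0\le s\le1$ and $|z|\le\|a\|$. In a *forcing round* the first player chooses "top" or "bottom". Simultaneously, the second chooses a linear form $\ell=\pm K\alpha$, where $\alpha$ is any coordinate of $a$. The outcome is labeled

$$F+Q\ell\quad\text{(top)},\qquad G-P\ell\quad\text{(bottom)}. \tag{8}$$

This round splits $E$. If the first player uses probabilities proportional to $P,Q$, the terms in $\ell$ cancel and the expectation is $E$. The second player takes the first coordinate $\alpha$ with $|\alpha|=\|a\|$, and chooses $\pm K\alpha$ with probabilities

$$\frac12\pm\frac{G-F}{2K\alpha(P+Q)}. \tag{9}$$

Then $\ell$ has mean $(G-F)/(P+Q)$, and both expressions in (8) have mean $E$.

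We apply forcing rounds to each label satisfying (7), in four stages.

(i) *Making $r<1$.* If $r(0)<1$, then $0<r<1$ on $[0,1]$ already, and we skip this stage. If $r(0)=1$, take

$$P=Ls,\qquad Q=1,\qquad F=E+\frac{E-\beta z}{Ls},\qquad G=\beta z.$$

By (7), $E-\beta z$ vanishes at $s=0$, so $F$ is a label. The coefficient of $\beta z$ in $F$ is $r-(1-r)/(Ls)$. The function $(1-r)/s$ is continuous and at least $1/8$ on $[0,1]$. Hence this coefficient lies in $(0,1)$ throughout $[0,1]$ when $L$ is a large enough integer. The bottom labels $\beta z-Ls\ell$ are elementary. The top labels pass to the next stage.

(ii) *Making $g$ a polynomial.* Write $g=g_1/R$, where $g_1$ and $R$ are polynomials in $s$ and $R(s)\ge1$ on $[0,1]$. Take

$$P=1,\qquad Q=R-1,\qquad F=\beta rz+g_1,\qquad G=\beta rz.$$

The new labels have the same $r$ and a polynomial $g$.

(iii) *Making $r$ constant.* Choose rational numbers $r_-,r_+$ with $0<r_-<r(s)<r_+<1$ on $[0,1]$. Let $R'$ be the denominator of $r$, taken positive on $[0,1]$. Take

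$$P=R'(r-r_-),\qquad Q=R'(r_+-r),\qquad F=\beta r_+z+g,\qquad G=\beta r_-z+g.$$

The new labels have constant $r\in(0,1)$, and $g$ is still a polynomial.

(iv) *Lowering the degree.* If $g$ has degree $n\ge2$, write $g=g_0+s\tilde g$, with $g_0=g(0,a)$. Take

$$P=s,\qquad Q=\beta,\qquad F=\beta rz+g_0+\tilde g,\qquad G=\beta rz+g_0.$$

The new labels have degree at most $n-1$. Repeat until they are elementary.

We now have a finite tree of rounds, determined by $q$ alone. Let the outcome of each round be announced before the next begins. Against any opponent, the strategies described for the first player keep the expected label at $z=v$ from falling. Those described for the second keep it from rising. The tree therefore has value $v$ when $z=v$.

Pass to the normal form, in which each player selects in advance a choice at every point where he might have to move. (Several steps are compressed into one in this way in [8] also.) There are no chance moves, so each entry of the normal form is a single elementary label. The matrix thus defines an absorbing game, and $z=v$ solves its equation (2). That equation has only one solution. The case $a=0$ being trivial, we have proved:

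THEOREM 1. *For every finite transition law $q$ and starting position there is a finite absorbing game whose value equals $v(s,a)$ for all $s\in(0,1]$ and all payment vectors $a$. Its absorption probabilities depend only on $q$ and the starting position. Its payments $b_{ij},c_{ij}$ are linear forms in $a$ whose coefficients depend only on $q$ and the starting position.*

*Reduction of the Number of Alternatives.*—The normal form just obtained is very large, but most of its rows and columns are never needed. We use the following bound [9]. There is an absolute constant $C_0$ such that $T\ge1$ real polynomials in $p$ variables, of degree at most $d\ge1$, take at most $(C_0Td)^p$ distinct sign vectors in $\{-,0,+\}^T$.

THEOREM 2. *The game of Theorem 1 can be chosen to have at most $2^{(Nm)^C}$ alternatives for each player, where $C$ is an absolute constant.*

*Proof:* Call a quantity *small* if it is at most $(Nm)^{C'}$, and *moderate* if it is at most $2^{(Nm)^{C'}}$, for some absolute constant $C'$. By the bound just quoted, a moderate number of polynomials of small degree, in a small number of variables, take a moderate number of sign vectors.

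The box announced by the second player is determined by the signs of the $H|J|$ polynomials $Y_j-\kappa^h$ in the variables $s,y^1,\dots,y^N$. Within a given box, his corner is determined by the $|J|$ polynomial inequalities (6), which involve one more variable. Hence, as $s,y,\tau$ range over all their values, only a moderate number of boxes and corners occur. Delete the others from every box round. Both players keep their guarantees.

For a given outcome of a box round, $\delta$ and $\eta$ have a common denominator, and all degrees in $s$ are at most $N+H$. Each label in (7) can therefore be written over one denominator with small degrees. Stages (i)–(iii) occur at most once along a path and keep the degrees small. Stage (iv) is consequently repeated a small number of times. The tree now has small depth, and each round has a moderate number of outcomes. It follows that the tree has a moderate number of nodes.

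Let each player carry out his strategy as follows. Before play he privately draws independent uniform numbers $\tau_1,\tau_2,\dots$ from $(0,1)$, one for each level of rounds, and he uses $\tau_t$ at every node of the $t$th level. For a corner he applies (6). For any other random choice he takes the first alternative whose cumulative probability exceeds $\tau_t$. Against a pure strategy of the opponent, the node reached in round $t$ is independent of $\tau_t$. So this mixture of pure strategies still guarantees $v$.

The pure strategy selected is determined by the signs of the following polynomials in $s,a,z,x,y,\tau_1,\tau_2,\dots$, evaluated at $z=v$ and the chosen optimal $x,y$:

- those that determine the boxes and corners;
- the differences $\alpha^2-\alpha'^2$ for coordinates $\alpha,\alpha'$ of $a$, which determine the coordinate used in (9);
- the numerator and denominator of each cumulative probability minus the corresponding $\tau_t$, at every node and for every possible $\alpha$.

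The probabilities in question are proportional to $X_i$, to $Y_j$, to $X_i\Delta_i$ or to $(P,Q)$, or else are given by (9). Thus we have a moderate number of polynomials of small degree in a small number of variables. Over all $s$ and $a\neq0$ together, each player therefore uses only a moderate number of pure strategies.

Retain just these rows and columns of the normal form. Each player still guarantees $v$ at $z=v$, so $v$ still solves (2). This completes the proof.

*Limits of the Reduction.*—Exponential growth cannot be avoided. To show this we combine two known ingredients: the generalized Purgatory game [10], and the use of Shapley–Snow kernels to bound the algebraic degree of a value [11].

THEOREM 3. *Let $N\ge3$ and $m\ge2$. There is a game with $N$ positions, at most $m$ alternatives at each, deterministic transitions, and payments 0 and 1, whose value $v(s)$ has the following property. If a finite stochastic game has value $v'(s)$, and $(1-v'(s))/(1-v(s))$ stays between two positive constants as $s\to0$, then each of its players has at least $m^{N-2}$ pure stationary strategies. In particular, an absorbing game with value $v(s)$ for all $s$ has at least $m^{N-2}$ rows and at least $m^{N-2}$ columns.*

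*Proof:* Put $n=N-2$ and number the positions $0,\dots,n+1$. Positions $0$ and $n+1$ are absorbing. Position $n+1$ pays 1, and all the others pay 0. At position $k=1,\dots,n$ the players choose $i,j\in\{1,\dots,m\}$. Play moves to $k+1$ if $i=j$, to 1 if $i>j$, and to 0 if $i<j$.

For $0<s<1$ define

$$u_1=0,\qquad u_{k+1}=(s+\beta u_k)^{1/m}.$$

We claim that $v^0=0$ and $v^k=(1-u_{n+1})/(1-u_k)$, for $k=1,\dots,n+1$, solve (1). With these numbers, the matrix at position $k=1,\dots,n$ is $\beta v^{k+1}$ times the matrix with $1$ on the diagonal, $1-u$ below it and $0$ above it, where $u=u_{k+1}$. In the latter matrix the row weights $u^{m-i}$ give 1 against every column, and the column weights $u^{j-1}$ give 1 against every row. Its value is therefore $(1-u)/(1-u^m)$. Since $1-u^m=\beta(1-u_k)$, the claim follows. Hence

$$1-v(s)=u_{n+1}\sim s^{1/m^n}\qquad(s\to0).$$

Now form the matrix $(e_{ij}-zd_{ij})$ for the other game. By (4), it has value zero at $z=v'(s)$. The theorem of Shapley and Snow [12] gives a square submatrix whose adjugate has entry sum $S\ne0$, whose determinant is $S$ times the value, and for which the column sums and row sums of the adjugate, divided by $S$, are probability vectors $\xi$ and $\zeta$.

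Here the determinant is zero, so the adjugate has rank one and equals $S\zeta\xi^{\mathsf T}$. The derivative of the determinant with respect to $z$ is then $-S\sum\xi_id_{ij}\zeta_j\ne0$. Thus the determinant is a nonzero polynomial in $s$ and $1-z$. Its degree in $1-z$ is at most the smaller number of pure stationary strategies.

One submatrix serves along a sequence $s\to0$. Suppose that its polynomial has degree less than $m^n$ in $1-z$. At $z=v'(s)$ a monomial $s^h(1-z)^l$ has exact order $s^{h+l/m^n}$, and these orders are all different. One term then dominates the rest, so the polynomial cannot vanish along the sequence. This contradiction proves the theorem.

Next we count positions, including the absorbing ones.

THEOREM 4. *For each finite zero-sum stochastic game, with fixed payments and starting position, there is a game with three positions that has the same value for every $s\in(0,1]$. The number three cannot be replaced by two.*

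*Proof:* In the game of Theorem 1 choose $M>\max|c_{ij}|$. Replace absorption with payment $c_{ij}$ by a lottery, with mean $c_{ij}$, between two absorbing positions paying $M$ and $-M$. This leaves (2) unchanged.

Now take any game with two positions. For $0<s<1$ put $\omega=\beta(v^1-v^2)/s$. Then (1) becomes

$$v^1=f_1(\omega)=\operatorname{val}[a^1_{ij}-q^{12}_{ij}\omega],\qquad v^2=f_2(\omega)=\operatorname{val}[a^2_{ij}+q^{21}_{ij}\omega].$$

The functions $f_1,f_2$ do not involve $s$. The first is nonincreasing and the second is nondecreasing. So $f=f_1-f_2$ is nonincreasing, and $(s/\beta)\omega=f(\omega)$.

Number the positions so that $f(0)\ge0$. Then $\omega\ge0$. If $s$ and $\omega$ both increased, $(s/\beta)\omega$ would increase strictly while $f(\omega)$ would not. Hence $\omega$ is nonincreasing in $s$, and both $v^1$ and $v^2$ are monotone in $s$. But the three-position chain with payments $0,1,0,0,\dots$ has value $s(1-s)$, which is not monotone. This proves the theorem.

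*Examples and Applications.*—1. By the theorem of Mertens and Neyman [13], the undiscounted value of a finite game is the limit of its discounted values. The two games of Theorem 1 therefore have the same undiscounted value for every $a$, as well as the same expansion about $s=0$. If $q$ is rational, all the constants of the construction may be taken rational.

2. Chance can be eliminated from the absorbing game. The constants $r_\pm$ were rational, so every elementary label in the tree has an absorption probability $p=h/k$ with integers $0\le h<k$. The label can be written

$$pc+(1-p)(sb'+\beta z),\qquad b'=\frac{b-pc}{1-p}.$$

Add a last round in which both players name a residue modulo $k$. Label the outcome $c$ if the sum is among $h$ specified residues, and $sb'+\beta z$ otherwise. Uniform choices show that this round splits the label. Thus Theorem 1 holds, even for irrational $q$, with a game of the same form as the Big Match: a single matrix of payments, some of which are repeated forever once chosen. We do not claim the bound of Theorem 2 for this version.

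3. The new payments cannot always be kept within the range of the old. Put $\mu=s/\beta$ for $s<1$. In an absorbing game with payments in $[0,1]$, a pair of stationary strategies yields $\gamma=(\mu B+A)/(\mu+p)$, with constants $0\le B\le1$ and $0\le A\le p$. Hence

$$\frac{\mu\gamma}{1-\gamma}=\frac{\mu B+A}{1-B+(p-A)/\mu}$$

is nondecreasing in $\mu$, allowing $+\infty$. By Shapley's Theorem 3, the value is the max-min of $\gamma$ over stationary strategies, so it has the same property. But the chain with payments $0,0,1,1,\dots$ has $v=\beta^2$, for which $\mu v/(1-v)=1/(2+\mu)$ decreases.

4. Simultaneous moves are essential, even for reproducing a game in which nobody has a choice. A game of perfect information with $N'$ positions has optimal pure stationary strategies [1]. For infinitely many $s$, its value therefore agrees with a single quotient $e_{ij}/d_{ij}$ of polynomials of degree at most $N'$. A chain of $N$ positions can have the value $\beta^{N-1}$, and reproducing this with perfect information requires $N'\ge N-1$.

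5. The reduction does not extend to compact sets of alternatives with continuous payments and transitions. For absorbing games of that kind the value converges as $s\to0$ [14], whereas Vigeral [15] has constructed such a game with four positions in which it does not.

---

[1] Shapley, L. S., "Stochastic games," *Proc. Natl. Acad. Sci.*, **39**, 1095–1100 (1953).

[2] Kohlberg, E., *Ann. Statist.*, **2**, 724–738 (1974).

[3] Attia, L., and Oliu-Barton, M., *Proc. Natl. Acad. Sci.*, **116**, 26435–26443 (2019), Theorem 1 and its proof.

[4] Asadi, A., and Chatterjee, K., "Values of absorbing recursive games express all real algebraic numbers," arXiv:2609.11583 (2026).

[5] Lehrer, E., Solan, E., and Solan, O. N., "The value functions of Markov decision processes," arXiv:1511.02377 (2015).

[6] Blackwell, D., and Ferguson, T. S., *Ann. Math. Statist.*, **39**, 159–163 (1968). The game is due to D. Gillette (1957).

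[7] Ashkenazi-Golan, G., Solan, E., and Zseleva, A., "Characterizing the value functions of polynomial games," arXiv:1910.06798 (2019).

[8] Chatterjee, K., Hansen, K. A., and Ibsen-Jensen, R., arXiv:1506.02434 (2015), Section 4.

[9] Warren, H. E., *Trans. Amer. Math. Soc.*, **133**, 167–178 (1968); for sign vectors with zeros, Pollack, R., and Roy, M.-F., *C. R. Acad. Sci. Paris*, **316**, 573–577 (1993).

[10] Hansen, K. A., Koucký, M., and Miltersen, P. B., "Winning concurrent reachability games requires doubly-exponential patience," *Proc. LICS* (2009); Hansen, K. A., Ibsen-Jensen, R., and Miltersen, P. B., *Theory Comput. Syst.*, **55**, 380–403 (2014).

[11] Hansen, K. A., Koucký, M., Lauritzen, N., Miltersen, P. B., and Tsigaridas, E. P., "Exact algorithms for solving stochastic games," *Proc. STOC* (2011); Oliu-Barton, M., *Math. Oper. Res.*, **46**, 255–267 (2021).

[12] Shapley, L. S., and Snow, R. N., *Contributions to the Theory of Games I*, Princeton, 1950, pp. 27–35.

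[13] Mertens, J.-F., and Neyman, A., *Int. J. Game Theory*, **10**, 53–66 (1981).

[14] Rosenberg, D., and Sorin, S., *Israel J. Math.*, **121**, 221–246 (2001).

[15] Vigeral, G., *Dyn. Games Appl.*, **3**, 172–186 (2013).
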